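# Cascade Source Coding with an Adversarial Side Information "Vending Machine": Single-Letter Lossless Regions for Separating Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A side information "vending machine" (VM) lets a decoder choose, at a cost, how each source symbol is measured. For a memoryless VM and vanishing error probability, adapting the actions to past measurements is known not to help in the basic cascade. This paper studies lossless reconstruction when the answers of the VM are controlled, within given limits, by an adversary who knows the source and the deterministic code. Zero-error coding is a special case, and without adaptation it contains the Shannon capacity problem for odd cycles.

Call a VM *separating* if every two source letters are told apart by some action, however expensive. For every separating VM, we show that adaptive actions give a single-letter rate-cost region for the cascade, both with vanishing and with zero error. The decoder measures each symbol once, sends no feedback, and changes a number of actions that does not grow with the block length. In one example the rate falls from $d-1$ bits to one bit. We also determine the cascade-broadcast region for separating VMs when both decoders may depart from a common action sequence at a vanishing fraction of the positions. Finally, for point-to-point zero-error coding with one free action and a vanishing budget, we express the optimal rate of every VM through a Witsenhausen rate. If a paid action reveals the source letter, we do so for every number of rounds of adaptation.

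## I. Introduction

In the vending machine model of Permuter and Weissman [1], a decoder pays for actions that determine the quality of its side information. Ahmadi, Choudhuri, Simeone and Mitra [2] placed such machines in cascade and cascade-broadcast networks, motivated by nodes that query remote data bases. They found several rate regions. They also concluded that, in the models where they could define it, adaptation of the actions brings no gain.

These results assume that the data base has a known memoryless law and that a small error probability is acceptable. A data base may instead offer only a guarantee, such as an answer within a given tolerance. The application may also forbid errors. In either case the problem with non-adaptive actions becomes one of coloring powers of a graph, for which no general formula is known.

We show that adaptive actions remove this obstacle for separating machines. The optimal rates are the expressions of [2], evaluated for the least favorable channel and, under the zero-error criterion, the least favorable source.

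The difficulty is one of timing. Standard binning leaves the decoder with a short list of candidates. By the time it knows the list, it has already measured the symbols on which the candidates differ. It can neither measure them again nor question the encoder. Our scheme resolves the ambiguity by acting on later, independent source symbols.

### A. Related Work

Whether adaptive actions help was asked in [1]. Negative answers were given for point-to-point [3], cascade [2] and two-way [4] models. Adaptation can help when a third party observes the actions [5], and it has been studied for sources with in-block memory [6]. Lossless coding for several decoders with non-adaptive actions was solved in [7].

Zero-error channel and source coding go back to Shannon [8] and Witsenhausen [9]; see [10] for a recent account. The maximal-error capacity of arbitrarily varying channels includes Shannon's problem [11]. It is known when the channel itself separates every pair of inputs [12], and in some further cases [13]. In our setting, the actions used at almost all positions need not separate any pair.

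Single-letter answers are also known once an extra resource is allowed: list decoding [14], [15], feedback [8], [16], interaction [17], or randomness hidden from the adversary [18], [19]. These are the results closest to ours. Here the output is unique and none of those resources is available.

The proofs use standard list codes and the parabola Sidon set that underlies the construction of Erdős and Turán [20]. Lemma 5 is related to the theorem of [21] and uses a chaining idea familiar from [22]. The new step is Lemma 3.

### B. Contributions

- *Cascade* (Sec. II). For separating VMs, we find the lossless rate-cost region with unrestricted adaptive actions, under both error criteria. Without costs, the point-to-point zero-error rate is given by a linear program. In the corresponding channel problem, an adaptive receiver attains the feedback capacity without feedback.
- *Cascade-broadcast* (Sec. III). Adaptive actions were left undefined in [2] for two nodes with different side information. We let each node depart from the broadcast action sequence at a vanishing fraction of the positions, and find both regions for separating VMs.
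- *Limits of adaptation* (Sec. IV). For point-to-point zero-error coding with an arbitrary VM, we give bounds within a factor of two. The lower bound is exact when there is one free action and the budget vanishes. If, in addition, a paid action reveals the source letter, we find the exact rate with $k$ rounds of adaptation.

Logarithms are to base 2, and $[1,n]=\{1,\dots,n\}$. For a graph $G$, two distinct strings are adjacent in $G^n$ if their letters are equal or adjacent in every coordinate. The Witsenhausen rate is $W(G)=\lim_n \frac1n\log\chi(G^n)$, where $\chi$ is the chromatic number. We use standard bounds on type classes from [23].

## II. Cascade Source Coding with an Adversarial Vending Machine

### A. System Model

All alphabets are finite. The pairs $S_i=(X_i,Y_i)$ are i.i.d. with probability mass function (pmf) $p$, whose support is $\mathcal S$. Every letter of $\mathcal X$ has positive probability, and $|\mathcal X|\ge2$. Node 1 observes $S^n$, Node 2 observes $Y^n$, and Node 3 operates the VM. Nodes 2 and 3 both want $X^n$. The cost function is $\Lambda:\mathcal A\to[0,\Lambda_{\max}]$, at least one action has zero cost, and the budget is $\Gamma\ge0$.

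A *machine* $\mathcal W$ assigns to each $(s,a)$ a nonempty compact convex set $\mathcal W(s,a)$ of pmfs on $\mathcal Z$. At time $i$, Node 3 selects $A_i$. An adversary then selects a pmf in $\mathcal W(S_i,A_i)$, from which $Z_i$ is drawn. The adversary knows $S^n$, the code, the messages and the whole past. We write $V\in\mathcal W$ if $V(\cdot|s,a)\in\mathcal W(s,a)$ for all $(s,a)$.

The machine is *combinatorial* if each $\mathcal W(s,a)$ consists of all pmfs on some set $O(s,a)\subseteq\mathcal Z$.

**Definition 1.** An $(n,R_1,R_2,\Gamma,\epsilon)$ code consists of deterministic maps that produce

- messages $M_1=\mathrm g_1(S^n)\in[1,2^{nR_1}]$ and $M_2=\mathrm g_2(M_1,Y^n)\in[1,2^{nR_2}]$;
- actions $A_i=\ell_i(M_2,Z^{i-1})$, with $\sum_i\Lambda(A_i)\le n(\Gamma+\epsilon)$ on every run;
- estimates $\hat X_1^n=\mathrm h_1(M_1,Y^n)$ and $\hat X_2^n=\mathrm h_2(M_2,Z^n)$.

Against every adversary, both estimates must equal $X^n$ with probability at least $1-\epsilon$. The code is *zero-error* if this probability is one. It is *non-adaptive* if $A^n$ depends only on $M_2$.

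**Definition 2.** The region $\mathcal R(\Gamma)$ is the closure of the set of pairs $(R_1,R_2)$ for which such codes exist for every $\epsilon>0$ and all large $n$. For combinatorial machines, $\mathcal R_0(\Gamma)$ is defined in the same way with zero-error codes.

*Remark 1.* Singleton sets $\mathcal W(s,a)$ give an ordinary memoryless VM. A zero-error code for a memoryless VM $p(z|s,a)$ is the same as a zero-error code for the combinatorial machine whose sets $O(s,a)$ are the supports of $p(\cdot|s,a)$.

**Definition 3.** Let $\overline{\mathcal W}(x,a)$ be the convex hull of the sets $\mathcal W((x,y),a)$ with $(x,y)\in\mathcal S$. Letters $x\ne x'$ are *separable* if $\overline{\mathcal W}(x,a)\cap\overline{\mathcal W}(x',a)=\emptyset$ for some action $a$. The machine is *separating* if all pairs of distinct letters are separable.

The separating action may depend on the pair and may have any finite cost. A machine is separating, for instance, if it can reliably return a chosen bit of $X$, or test whether $X$ equals a chosen value.

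### B. Rate-Cost Region

For a pmf $J$ on $\mathcal S\times\mathcal A$ and $V\in\mathcal W$, let $(S,A,Z)\sim J(s,a)V(z|s,a)$ and put
$$\phi(J,V)=I(S;A)+H(X|A,Z),\qquad \Phi(J)=\max_{V\in\mathcal W}\phi(J,V).$$
Let $\mathcal J(Q,\Gamma)$ be the set of pmfs $J$ with $\mathcal S$-marginal $Q$ and $\mathrm E[\Lambda(A)]\le\Gamma$. Define
$$F(Q,\Gamma)=\min_{J\in\mathcal J(Q,\Gamma)}\Phi(J),\qquad F_0(\Gamma)=\sup_Q F(Q,\Gamma),$$
where $Q$ ranges over all pmfs on $\mathcal S$.

**Proposition 1.** *For a separating machine, $\mathcal R(\Gamma)$ is the set of pairs with*
$$R_1\ge H(X|Y),\qquad R_2\ge F(p,\Gamma).\tag{1}$$
*If the machine is also combinatorial, $\mathcal R_0(\Gamma)$ is the set of pairs with*
$$R_1\ge\log\max_y|\{x:(x,y)\in\mathcal S\}|,\qquad R_2\ge F_0(\Gamma).\tag{2}$$
*For each interior point and each $\epsilon$, the codes can be chosen so that $A^n$ differs from a function of $M_2$ in a number of positions bounded independently of $n$.*

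*Remark 2.* For a memoryless VM, (1) is the expression in [2, Corollary 1].

The converse is proved in Appendix A and achievability in Appendix B. The scheme works as follows.

Divide the source into $k$ long blocks. At the stated rate, actions fixed by the message leave a bounded number of candidates for each block. Identify blocks with elements of a prime field and let $\sigma(u)=(u,u^2)$. The message also carries the checksum $\sigma(u_1)+\dots+\sigma(u_k)$, at an extra rate of about $(2/k)\log|\mathcal X|$.

Node 3 keeps the partial checksums of its candidates distinct. A nonzero vector has at most one representation as $\sigma(u)-\sigma(u')$. Hence only one pair $(u,u')$ of values of the next block can make two given partial checksums coincide. Node 3 computes this pair *before* measuring the block, and changes a few actions so as to exclude $u$ or $u'$. After the last block, the checksum identifies the source.

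### C. Point-to-Point Problems

The *point-to-point* problem is the second hop with $S=X$. We write $R_0(\Gamma)$ for its minimum zero-error rate. Both corollaries below are proved in Appendix C.

**Corollary 1.** *For a separating combinatorial machine with $\Lambda\equiv0$, the point-to-point zero-error rate is $\log\tau$, where*
$$\tau=\min_{q(a|x)}\ \sum_a\ \max_z\sum_{x:\,z\in O(x,a)}q(a|x).$$

A machine with $S=X$ can also be regarded as a channel. A deterministic encoder sends a codeword $x^n$, and the receiver selects each action as a function of its past outputs. There are no costs and no feedback.

**Corollary 2.** *For a separating machine, the capacity of this channel under maximal error probability is*
$$C=\max_a\ \max_{P_X}\ \min_{V\in\mathcal W}I(X;Z|A=a),$$
*and feedback does not increase it. If the machine is also combinatorial, $C$ is its zero-error capacity.*

In the combinatorial case, a known identity [16] gives $C=\max_a\log\alpha_a^*$, where
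$$1/\alpha_a^*=\min_{P_X}\max_zP_X(\{x:z\in O(x,a)\}).$$
The quantity $\log\alpha_a^*$ is Shannon's zero-error feedback capacity of the channel of action $a$, whenever that capacity is positive [8].

### D. Examples

Both examples are point-to-point, combinatorial and free of costs.

*A data base that adds a decoy.* Let $X$ be uniform on $\{0,1\}^d$, with $d\ge2$. Action 0 returns an unordered pair of distinct records, one of which is $X$. Action $j\in[1,d]$ returns bit $j$ of $X$.

Consider a non-adaptive code. If two sequences share a message and agree in all probed bits, they have a common output string. Each message therefore serves at most $2^n$ sequences that are always decoded correctly, and the adversary can force an error on every other sequence. The rate is at least $d-1$ under either criterion. Sending all but one bit of each record attains this value.

With adaptive actions, the choice $A=0$ in Proposition 1 gives rate at most 1. A uniformly random decoy gives $I(X;Z|A)\le d-1$ for every $J$, so $\phi=d-I(X;Z|A)\ge1$. Adaptation thus lowers the optimal rate from $d-1$ to $1$ under both criteria.

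*A data base with bounded error.* Let $\mathcal X=\mathbb Z_j$, with $j\ge4$. Action 0 returns $x$ or $x+1$. The other actions test whether $x$ equals a chosen value. Let $\Theta\ge2$ be the Shannon capacity of the $j$-cycle, in multiplicative form.

In a non-adaptive zero-error code, a message that prescribes action 0 at $t$ positions serves at most $\Theta^t2^{n-t}\le\Theta^n$ sequences. The cycle is vertex-transitive, so its Witsenhausen rate is $\log(j/\Theta)$. This is therefore the optimal non-adaptive rate. It equals $\frac12\log5$ for $j=5$ [24], and evaluating it for $j=7$ means finding the Shannon capacity of the 7-cycle.

With adaptive actions the zero-error rate is 1 for every $j\ge4$. The choice $A=0$ gives the upper bound. Uniform $Q$ and uniform answers give $I(X;Z|A)\le\log(j/2)$, and hence the lower bound.

## III. Cascade-Broadcast Source Coding with Adversarial Vending Machines

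### A. System Model

Now $S=X$. Node 2 has a machine $\mathcal W_1(x,a)$ with output $Y$, and Node 3 has a machine $\mathcal W_2(x,a)$ with output $Z$. One adversary controls both.

**Definition 4.** In an $(n,R_1,R_2,R_b,\Gamma,\epsilon)$ code, Node 1 maps $X^n$ to a message $M_1$ of rate $R_1$ for Node 2 and a message $M_b$ of rate $R_b$ for both nodes. The latter determines a *plan* $A^n=\ell(M_b)$ of cost at most $n(\Gamma+\epsilon)$.

Node 2 selects its $i$th action from $(M_1,M_b,Y^{i-1})$. It then forms an estimate and a message $M_2$ of rate $R_2$ from $(M_1,M_b,Y^n)$. Node 3 selects its $i$th action from $(M_2,M_b,Z^{i-1})$ and forms an estimate from $(M_2,M_b,Z^n)$. On every run, the actions of each node differ from the plan in at most $\epsilon n$ positions.

All maps are deterministic. The error criteria and the regions $\mathcal R(\Gamma)$ and $\mathcal R_0(\Gamma)$ are as in Sec. II.

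Forbidding all departures from the plan gives the rule for actions used in [2].

### B. Lossless Compression

Let $\mathcal R^*(Q,\Gamma)$ be the set of nonnegative triples such that, for some $J\in\mathcal J(Q,\Gamma)$,
$$\begin{aligned}R_b&\ge I(X;A),\\ R_1+R_b&\ge I(X;A)+\max_{V\in\mathcal W_1}H(X|A,Y),\\ R_2+R_b&\ge I(X;A)+\max_{V\in\mathcal W_2}H(X|A,Z).\end{aligned}\tag{3}$$

**Proposition 2.** *For the codes of Definition 4, if both machines are separating, then $\mathcal R(\Gamma)=\mathcal R^*(p,\Gamma)$. If both are also combinatorial, then*
$$\mathcal R_0(\Gamma)=\bigcap_Q\mathcal R^*(Q,\Gamma).$$

*Remark 3.* For memoryless VMs, (3) is the region of [2, Proposition 2]. No ordering of the two machines is assumed.

The proof is in Appendices A and B. One checksum on the broadcast link serves both nodes. They hold different lists, so they depart from the plan at different positions.

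## IV. Limits of Adaptive Actions

This section concerns point-to-point zero-error coding with a combinatorial machine. When action 0 is the only action of zero cost, we put
$$r=\log\max_z|\{x:z\in O(x,0)\}|.$$
By Definition 1, the budget $\Gamma=0$ still permits a vanishing fraction of paid actions. The proofs are in Appendix D.

### A. Machines That Are Not Separating

Let $G$ be the graph on $\mathcal X$ that joins the pairs of letters that are not separable.

**Proposition 3.** *For every combinatorial machine,*
$$\max\{F_0(\Gamma),W(G)\}\le R_0(\Gamma)\le F_0(\Gamma)+W(G).$$
*If action 0 is the only action of zero cost, then $R_0(0)=\max\{r,W(G)\}$.*

In the last formula, the paid actions matter only through the set of pairs that they separate.

### B. Number of Rounds

A code has $k$ *rounds* if there are fixed times $0=t_0\le t_1\le\dots\le t_k=n$ such that the actions at times in $(t_{b-1},t_b]$ depend only on the message and $Z^{t_{b-1}}$. Let $G_0$ join distinct letters $x,x'$ when $O(x,0)\cap O(x',0)\ne\emptyset$, and put $w=W(G_0)$. Since $G_0$ has a clique of size $2^r$, we have $w\ge r$.

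**Proposition 4.** *Suppose that action 0 is the only action of zero cost, that $r>0$, and that some paid action reveals $X$, meaning that its sets $O(x,a)$ are pairwise disjoint. The minimum zero-error rate with $k$ rounds and $\Gamma=0$ is*
$$\frac{r}{1-(1-r/w)^k}.\tag{4}$$

*Remark 4.* One round gives Witsenhausen's rate $w$. As $k\to\infty$, (4) converges geometrically to $r$, the amortized rate of interactive communication [17]. If $w>r$, no fixed number of rounds attains the limit.

## V. Concluding Remarks

For separating machines, the lossless rate expressions of [2] remain exact against an adversary and under the zero-error criterion, once they are evaluated in the worst case. The layered codes of [2] need only a short checksum and a bounded number of adaptive actions. Without adaptation, the rate can be larger by an arbitrary factor.

Three questions are not settled here: the exact rate for non-separating machines at a general budget, lossy reconstruction, and the cascade-broadcast region when both nodes may depart from the plan without limit.

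## Appendix A: Converse Proof for Propositions 1 and 2

Since $X$ is a function of $S$, the chain rule gives
$$\phi(J,V)=H(S)+H(Z|S,A)-H(Z|A)-H(S|X,A,Z).\tag{5}$$
Fix $V$ and the $\mathcal S$-marginal of $J$. The first term is constant, the second is linear in $J$, and conditional entropy is concave in the joint pmf. Thus $\phi$ is convex in $J$. By its definition, $\phi$ is concave in $V$. Both $\phi$ and $\Phi$ are uniformly continuous.

**Lemma 1.** *Let $S^n$ be i.i.d. with pmf $Q$, and let $M$, which may depend randomly on $S^n$, take at most $2^{nR}$ values. Suppose that $A_i$ is a function of $(M,Z^{i-1})$, that the adversary always uses a fixed $V\in\mathcal W$, and that $X^n$ is recovered from $(M,Z^n)$ with error probability at most $\epsilon$. Then*
$$R\ge\phi(J,V)-\epsilon\log|\mathcal X|-1/n,$$
*where $J$ is the average over $i$ of the pmf of $(S_i,A_i)$.*

*Proof.* We have
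$$nR\ge I(M;S^n)=nH(S)-I(S^n;Z^n|M)-H(S^n|M,Z^n).$$
Given $(S^n,M,Z^{i-1})$, the output $Z_i$ has pmf $V(\cdot|S_i,A_i)$. Since $A_i$ is a function of $(M,Z^{i-1})$,
$$I(S^n;Z^n|M)\le\sum_i\big[H(Z_i|A_i)-H(Z_i|S_i,A_i)\big].$$
By Fano's inequality,
$$H(S^n|M,Z^n)\le1+n\epsilon\log|\mathcal X|+\sum_iH(S_i|X_i,A_i,Z_i).$$
Combine these bounds with (5) and convexity. ∎

**Proposition 1.** Fano's inequality gives $R_1\ge H(X|Y)$. For the first bound in (2), take $y^n$ constant at a maximizing letter and count the possible $x^n$.

Apply Lemma 1 with $M=M_2$ and $Q=p$. Then $J\in\mathcal J(p,\Gamma+\epsilon)$. Letting $n\to\infty$ and $\epsilon\to0$, compactness gives $R_2\ge\min_{J\in\mathcal J(p,\Gamma)}\phi(J,V)$ for each $V$. The minimax theorem for continuous convex-concave functions on compact convex sets gives $R_2\ge F(p,\Gamma)$.

A zero-error code is correct on every sequence in $\mathcal S^n$. The argument then applies to every $Q$, and $R_2\ge F_0(\Gamma)$. Separation has not been used.

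**Proposition 2.** Take $Q=p$, or any $Q$ in the zero-error case. Let $J$ be the average pmf of $(X_i,A_i)$, where $A^n$ is the plan. This pmf does not depend on the adversary. Independence of the $X_i$ and convexity give
$$nR_b\ge I(X^n;A^n)\ge nI(X;A).$$

Apply Lemma 1 to Node 2 with $M=(M_1,M_b)$ and any $V\in\mathcal W_1$. Apply it to Node 3 with $M=(M_2,M_b)$ and any $V\in\mathcal W_2$, with a fixed channel at Node 2. In each case, the average pmf of the source and the actual action is within total variation distance $\epsilon$ of $J$. By uniform continuity, the last two bounds in (3) hold for $J$ up to terms that vanish as $n\to\infty$ and $\epsilon\to0$. A limit point of these pmfs $J$ satisfies (3) and the cost constraint. ∎

## Appendix B: Achievability Proof for Propositions 1 and 2

### A. Binning

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of a finite set, each of size at most $2^\kappa$. Let $\mu>\kappa$ and $L$ be integers with $L(\mu-\kappa)>\kappa+\log|\mathcal F|$. Then some map into $\{0,1\}^\mu$ takes no value more than $L$ times on any member of $\mathcal F$.*

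*Proof.* For a uniformly random map, the probability that $L+1$ points of some member share a value is at most $|\mathcal F|\,2^{\kappa(L+1)}2^{-\mu L}<1$. ∎

### B. From Lists to Unique Decoding

Disjoint compact convex sets are strictly separated by a hyperplane. Hence, for a given machine, there is $\gamma>0$ with the following property. Each ordered separable pair $(x,x')$ has an action $a_{xx'}$ and a function $\psi_{xx'}:\mathcal Z\to[-1,1]$ whose mean is at least $\gamma$ on $\overline{\mathcal W}(x,a_{xx'})$ and at most $-\gamma$ on $\overline{\mathcal W}(x',a_{xx'})$. For a combinatorial machine, these inequalities hold for each permitted output.

A *segment* consists of $m$ consecutive symbols. An $(m,L)$ *segment code* gives a label $\lambda$ to each string in $\mathcal S^m$. The label determines

- a plan in $\mathcal A^m$;
- a set $C(\lambda)\subseteq\mathcal X^m$ that contains the $X$-part of every string with this label, and any two distinct members of which have separable letters in some coordinate;
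- for each output string $z^m$, a list $\mathcal L(\lambda,z^m)\subseteq\mathcal X^m$ of size at most $L$.

A segment is a *miss* if it is measured according to its plan and its $X$-part is not in the resulting list. A *block* consists of $N$ consecutive segments, and the source has $k$ blocks, so $n=kNm$.

**Lemma 3.** *Fix positive integers $m,L,k$ and $\delta>0$. There is a constant $K$ such that, for every $T\ge1$ and all large $N$, there is a map $h$ on $\mathcal X^n$ of rate at most*
$$\frac{3+\log L}{m}+\Big(2\delta+\frac2k\Big)\log|\mathcal X|\tag{6}$$
*with the following property. For every machine and every $(m,L)$ segment code, a node that knows the labels and $h(x^n)$ has a strategy that always departs from the plans in at most $kTK^{2k}$ positions. For every source sequence and every adversary, its error probability is at most*
$$\Pr[\text{some block has more than }\delta N\text{ misses}]+kK^{2k}e^{-T\gamma^2/2}.\tag{7}$$
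*For a combinatorial machine, the second term can be dropped.*

*Proof.* Put $\nu=|\mathcal X|^m$. In this proof, a block value is an element of $(\mathcal X^m)^N$.

*Step 1: tags.* Given sets $B_1,\dots,B_N\subseteq\mathcal X^m$ of size at most $L$, let $B$ be the set of block values whose $j$th segment lies in $B_j$ for all but at most $2\delta N$ indices $j$. There are at most $2^{\nu N}$ such sets $B$. Each has size at most
$$2^\kappa=2^NL^N\nu^{2\delta N}.$$
Fix an integer $K>1+\log L+2\delta\log\nu+\nu$. By Lemma 2, there is a hash of $\lceil\kappa+N\rceil$ bits that takes no value more than $K$ times on any $B$.

Put $\Delta=TK^{2k}$. Join two block values if they differ in at most $\Delta$ segments. Greedy coloring of this graph uses at most $(N\nu)^\Delta$ colors, which is $O(\log N)$ bits. The *tag* of a block value consists of its hash and its color. Distinct values with the same tag differ in more than $\Delta$ segments.

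*Step 2: checksum.* Choose an odd prime $\pi$ with $\nu^N<\pi\le2\nu^N$. Identify the block values with distinct elements of $\mathbb F_\pi$, and put $\sigma(u)=(u,u^2)\in\mathbb F_\pi^2$. If $\sigma(u)-\sigma(u')=(d_1,d_2)\ne0$, then $d_1\ne0$ and $u+u'=d_2/d_1$. Therefore
$$\text{a nonzero difference }\sigma(u)-\sigma(u')\text{ determines }(u,u').\tag{8}$$

For a tuple $v=(u_1,\dots,u_b)$, write $\Sigma(v)=\sigma(u_1)+\dots+\sigma(u_b)$. Let $h(x^n)$ consist of the $k$ tags and the checksum $\Sigma$ of all $k$ blocks. Its length is $k(\kappa+N)+2N\log\nu+O(\log N)$ bits, which gives (6) for large $N$.

*Step 3: actions.* After block $b$, the node holds a set $\mathcal H_b$ of $b$-tuples of block values. It maintains the invariant
$$|\mathcal H_b|\le K^b\quad\text{and}\quad\Sigma\text{ is injective on }\mathcal H_b.\tag{9}$$
Initially $\mathcal H_0$ contains only the empty tuple.

Consider block $b$. A value is *admissible* if it has the received tag and each of its segments lies in the set $C(\lambda)$ of the corresponding label. A pair $(u,u')$ of admissible values is *critical* if
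$$\Sigma(v)+\sigma(u)=\Sigma(v')+\sigma(u')$$
for some distinct $v,v'\in\mathcal H_{b-1}$. By (8) and (9), there are at most $K^{2k}$ critical pairs, and each has $u\ne u'$.

The members of a critical pair differ in more than $\Delta=TK^{2k}$ segments. We can therefore assign to each pair $T$ segments in which its members differ, using no segment twice. In each assigned segment, choose a coordinate $i$ at which the letters $u(i)$ and $u'(i)$ are separable. The node takes action $a_{u(i)u'(i)}$ there and follows the plans elsewhere. All these choices depend only on the messages and the outputs of earlier blocks.

*Step 4: update.* For each critical pair $(u,u')$, the node adds up $\psi_{u(i)u'(i)}(Z_i)$ over its $T$ coordinates. It rejects $u'$ if the sum is positive, and rejects $u$ otherwise.

Let $B_j$ be empty for an assigned segment, and let it be the list of the segment otherwise. Form $B$ as in Step 1. Let $\mathcal U_b$ be the set of admissible members of $B$ that were not rejected, and put $\mathcal H_b=\mathcal H_{b-1}\times\mathcal U_b$.

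The tag gives $|\mathcal U_b|\le K$. Two members of $\mathcal H_b$ with the same prefix have different sums, because $\sigma$ is injective. Two members with different prefixes have different sums, because $\mathcal U_b$ contains no critical pair. Thus (9) holds on every run, and so does the bound $k\Delta$ on the number of departures.

*Step 5: decoding.* The node outputs the member of $\mathcal H_k$ with the received checksum, if there is one. By (9), it is correct whenever the true value of each block $b$ lies in $\mathcal U_b$.

The true value is admissible. It lies in $B$ if the block has at most $\delta N$ misses and $N\ge\Delta/\delta$. It remains to bound the probability that it is rejected.

Condition on the outputs of the earlier blocks, which fixes the critical pairs. Consider a test that involves the true value, and change its sign if the true value is the second member of the pair. Each of its $T$ terms lies in $[-1,1]$ and has conditional mean at least $\gamma$ given the past, whatever the adversary does. By the Azuma–Hoeffding inequality, the test rejects the true value with probability at most $e^{-T\gamma^2/2}$. For a combinatorial machine every term is positive, so it never does. A union bound over at most $kK^{2k}$ tests gives (7). ∎

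### C. Segment Codes

Write $\hat H(J)=\max_{V\in\mathcal W}H(X|A,Z)$, so that $\Phi(J)=I(S;A)+\hat H(J)$.

**Lemma 4.** *Fix a machine and $\eta>0$. For all large $m$ and every joint type $J$ of length $m$ on $\mathcal S\times\mathcal A$, the following hold.*

*(a) There is a set of at most $2^{m(I(S;A)+\eta)}$ action strings such that every $s^m$ whose type is the $\mathcal S$-marginal of $J$ has joint type $J$ with one of them.*

*(b) There are sets $E(J,a^m,z^m)\subseteq\mathcal X^m$ of size at most $2^{m(\hat H(J)+\eta)}$ with the following property. If $(s^m,a^m)$ has type $J$ and the actions $a^m$ are taken, then $x^m\in E(J,a^m,Z^m)$ with probability at least $1-\eta$, for every adversary and every past. For a combinatorial machine, this probability is one.*

*Proof.* (a) A uniformly random action string of the right type has joint type $J$ with a given $s^m$ with probability at least $(m+1)^{-|\mathcal S||\mathcal A|}2^{-mI(S;A)}$. Draw the stated number of strings independently and take a union bound over $s^m$.

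(b) Let $E(J,a^m,z^m)$ contain the $X$-parts of all $s^m$ such that $(s^m,a^m)$ has type $J$, and the type of $(s^m,a^m,z^m)$ is within $m^{-1/4}$ of $JV$ in every entry, for some $V\in\mathcal W$. The size bound follows from the bounds on conditional type classes and uniform continuity.

On a given run, let $V(\cdot|s,a)$ be the average of the pmfs chosen by the adversary at the times when $(s_i,a_i)=(s,a)$. If there are no such times, take any member of $\mathcal W(s,a)$. Convexity gives $V\in\mathcal W$. Each entry of the difference between the joint type and $JV$ is an average of $m$ martingale differences bounded by one. It exceeds $m^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt m/2}$. For a combinatorial machine, the empirical conditional type itself can serve as $V$. ∎

### D. Proof for Proposition 1

Node 1 knows $Y^n$. It can therefore convey $X^n$ to Node 2 at any rate above the first bound in (1) or (2), under the respective criterion. It remains to encode $S^n$ for Node 3. Let $F^*$ be the claimed bound on $R_2$, and fix a small $\eta<\epsilon/2$.

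In the zero-error case, call every type $Q$ of length $m$ *good*, and let $q(a|s)$ attain $F(Q,\Gamma)$. In the other case, call $Q$ good if it is within $m^{-1/4}$ of $p$ in every entry, and let $q(a|s)$ attain $F(p,\Gamma)$. For each good $Q$, round $Qq$ to a joint type $J_Q$ with marginal $Q$, changing each entry by at most $1/m$. For large $m$,
$$\Phi(J_Q)\le F^*+\eta,\qquad \mathrm E_{J_Q}[\Lambda(A)]\le\Gamma+\eta,$$
and a segment has a good type with probability at least $1-\eta$.

The label of a segment of good type $Q$ has three parts: the type $Q$, the index of a plan from Lemma 4(a), and a hash of the $X$-part with $\lceil m(\hat H(J_Q)+\eta)\rceil+1$ bits. There are at most $(|\mathcal A||\mathcal Z|)^m$ sets $E(J_Q,a^m,z^m)$. By Lemma 2, the hash can be chosen to take no value more than $L=O(m)$ times on any of them. The list consists of the members of $E(J_Q,a^m,z^m)$ with the received hash.

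All other segments get one extra label, with a plan of zero cost and empty lists. Since the machine is separating, we may take $C(\lambda)=\mathcal X^m$. For large $m$ there are at most $2^{m(F^*+4\eta)}$ labels, and $(3+\log L)/m\le\eta$.

Apply Lemma 3 with $\delta=3\eta$ and $k\ge1/\eta$. The labels and $h(X^n)$ have total rate at most
$$F^*+5\eta+8\eta\log|\mathcal X|.$$
On every run, the cost is at most $n(\Gamma+\eta)+kTK^{2k}\Lambda_{\max}$.

In the zero-error case there are no misses, so there are no errors. In the other case, consider in each block the number of segments whose type is not good, and the number of misses among the remaining segments. By Lemma 4(b) and the Azuma–Hoeffding inequality, each exceeds $3\eta N/2$ with probability tending to zero. Choosing $T$ and then $N$ large makes (7), averaged over the source, as small as required.

If $km$ does not divide $n$, the fewer than $km$ remaining symbols are sent uncoded and measured with a free action. Since $\eta$ is arbitrary, the proof is complete. ∎

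### E. Proof for Proposition 2

Take a triple in the claimed region. Define good types as above, and choose $J_Q$ so that (3) and the cost constraint hold up to $\eta$.

For a segment of good type $Q$, the broadcast label consists of $Q$, the index of a plan, and a hash with $\lceil m(R_b+2\eta-I(X;A))\rceil+1$ bits. Its rate is at most $R_b+4\eta$ for large $m$. Two further hashes, with $\lceil mR_1\rceil$ and $\lceil mR_2\rceil$ bits, are intended for Nodes 2 and 3.

By (3), each node receives at least $m(\hat H(J_Q)+\eta)+1$ hash bits, where $\hat H$ refers to its own machine. Choose the three hashes independently at random. The union bound in Lemma 2, taken over the sets of both nodes, gives lists of size $L=O(m)$ for both.

The map $h$ of Lemma 3 does not depend on the machine or the segment code, so it is broadcast once. Node 2 decodes $X^n$, computes the hashes intended for Node 3, and sends them as $M_2$. Node 3 then decodes in the same way. The plans are determined by $M_b$, and each node departs from them a bounded number of times. The analysis of cost and error is unchanged. ∎

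## Appendix C: Proof of Corollaries 1 and 2

**Corollary 1.** Let $q$ attain $\tau$, and let $\tau_a$ be the term of action $a$, so that $\tau=\sum_a\tau_a$. For any $Q$ and $V$, with $J=Qq$,
$$I(X;A)\le\mathrm E\log\frac{q(A|X)}{\tau_A/\tau},\qquad H(X|A,Z)\le\mathrm E\log\frac{\tau_A}{q(A|X)}.$$
The second bound holds because $q(a|x)/\tau_a$ sums to at most one over $\{x:z\in O(x,a)\}$. Adding the two bounds gives $F_0\le\log\tau$.

By the minimax theorem,
$$\tau=\max_{(\omega_a)}\sum_x\min_a\omega_a(O(x,a)),$$
where each $\omega_a$ is a pmf on $\mathcal Z$. Take a maximizer and put $Q(x)=\min_a\omega_a(O(x,a))/\tau$. When $Q(x)>0$, let $V(\cdot|x,a)$ be $\omega_a$ conditioned on $O(x,a)$. For every $J$ with marginal $Q$,
$$I(X;Z|A)\le\mathrm E\log\frac1{\omega_A(O(X,A))}\le H(X)-\log\tau.$$
Hence $\phi(J,V)=H(X)-I(X;Z|A)\ge\log\tau$. ∎

**Corollary 2.** By the minimax theorem, applied to each action, there is $V\in\mathcal W$ under which the channel of every action has capacity at most $C$. If the adversary uses this $V$, the information that $Z^n$ carries about the message is at most
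$$\sum_i\big[H(Z_i|A_i)-H(Z_i|X_i,A_i)\big]\le nC.$$
This holds even with feedback, and Fano's inequality gives the converse.

For achievability, fix an optimal action and a type of length $m$ close to an optimal $P_X$. Build the segment code of Appendix B for this type with the constant plan. For large $m$, some label is shared by a set $\mathcal C$ of at least $2^{m(C-3\eta)}$ strings. Take as codewords the largest subset of $\mathcal C^{kN}$ on which $h$ is constant. The rate is at least $C-3\eta$ minus (6). The receiver knows the labels and the value of $h$ in advance. Lemmas 3 and 4 bound the error for each codeword, and give zero error in the combinatorial case. ∎

## Appendix D: Proof of Propositions 3 and 4

Call a source string *compatible* with given actions and outputs if each output lies in the corresponding set $O(x,a)$.

**Lemma 5.** *Let $G'$ be a graph on $\mathcal X$. Along a sequence of lengths $m\to\infty$, there are integers $\mu_1<\mu_2$ and $L$, and proper colorings $c:\mathcal X^m\to\{0,1\}^{\mu_2}$ of $(G')^m$, with the following properties. For each value of the first $\mu_1$ bits of $c$, at most $L$ strings are compatible with any given output string of action 0. Moreover,*
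$$\mu_1/m\to r,\qquad\mu_2/m\to\max\{r,W(G')\},\qquad(\log L)/m\to0.$$

*Proof.* Fix $d$. Lemma 2 gives a map $f$ on $\mathcal X^d$ with $\beta_1=\lceil dr\rceil+1$ bits such that each value of $f$ and each output string of action 0 leave at most $L_0=O(d)$ compatible strings. Let $e$ be a proper coloring of $(G')^d$ with
$$\beta_2=\max\{\beta_1+1,\lceil\log\chi((G')^d)\rceil\}$$
bits. Pad $f$ with zeros to $\beta_2$ bits.

Put $m=d^2$ and write a string as $(x_1,\dots,x_d)$ with $x_i\in\mathcal X^d$. Define
$$c_i=f(x_i)\oplus e(x_{i-1}),\qquad i\in[1,d+1],$$
where the terms involving $x_0$ and $x_{d+1}$ are zero. Let $c$ list the first $\beta_1$ bits of every $c_i$, followed by the remaining bits. Thus $\mu_j=(d+1)\beta_j$.

Given the first $\mu_1$ bits and the output string, there are at most $L_0$ choices of $x_1$. Each determines $f(x_2)$, and so on. Hence we may take $L=L_0^d$.

If two strings are adjacent, let $i$ be the last index at which they differ. Their values of $e(x_i)$ differ and their values of $f(x_{i+1})$ agree, so their values of $c_{i+1}$ differ. Now let $d\to\infty$. ∎

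### A. Proof of Proposition 3

Appendix A gives $R_0(\Gamma)\ge F_0(\Gamma)$. If two strings adjacent in $G^n$ share a message, the adversary can answer every action compatibly with both. The encoder must therefore color $G^n$ properly, and $R_0(\Gamma)\ge W(G)$.

The proof of Proposition 1 used separation only to set $C(\lambda)=\mathcal X^m$. For a general machine, add to each label the color of the segment in an optimal coloring of $G^m$, and let $C(\lambda)$ be the color class. This gives the upper bound.

Suppose now that action 0 is the only free action. Then $F_0(0)=\sup_{Q,V}H(X|Z)=r$. For achievability, use Lemma 5 with $G'=G$. The label is $c$, the plan is all zeros, $C(\lambda)$ is the color class, and the list is the set of its compatible members. There are no misses. Lemma 3, with $m$ and $k$ large and $\delta$ small, gives a rate arbitrarily close to $\max\{r,W(G)\}$. ∎

### B. Converse for Proposition 4

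Let $\chi_f$ denote the fractional chromatic number. Any graph on $v$ vertices satisfies $\chi\le(1+\ln v)\chi_f$ [25]. Also $\chi_f(G_0^{ij})\le\chi_f(G_0^j)^i$, by taking products of fractional colorings. Letting $i\to\infty$ gives
$$\chi_f(G_0^j)\ge2^{jw}.\tag{10}$$

Consider a zero-error code with $k$ rounds, message $M$ and rate $R$. On each run it takes at most $\epsilon'n$ paid actions, where $\epsilon'=\epsilon/\min_{a\ne0}\Lambda(a)$. Let $z^*$ be an output of action 0 that is compatible with $2^r$ letters.

Fix a round $b$. Consider all sequences whose first $t_{b-1}$ letters are compatible with $z^*$, whose letters in round $b$ are arbitrary, and whose later letters equal a fixed letter. For each such sequence, run the code up to time $t_b$. Answer action 0 by $z^*$ before round $b$. Answer each paid action $a$ on a letter $x$ by a fixed element of $O(x,a)$. Let $\xi$ be the resulting string of answers to paid actions. It does not depend on the answers to action 0 in round $b$, and it takes at most $(|\mathcal Z|+1)^{\epsilon'n}$ values.

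Suppose that two distinct sequences of this form have the same $(M,\xi)$, and that their parts in round $b$ are equal or adjacent in $G_0^{t_b-t_{b-1}}$. By induction on time, their runs agree up to $t_{b-1}$. They therefore face the same actions in round $b$. There the paid answers agree, and each use of action 0 can be answered compatibly with both. After round $b$ the letters agree. One complete run is thus compatible with both sequences, which contradicts zero error.

Consequently, $(M,\xi)$ gives $2^{rt_{b-1}}$ distinct colors to each vertex of $G_0^{t_b-t_{b-1}}$, and disjoint sets of colors to adjacent vertices. The total number of colors is at least $2^{rt_{b-1}}\chi_f(G_0^{t_b-t_{b-1}})$. Put $R'=R+\epsilon'\log(|\mathcal Z|+1)$. By (10),
$$nR'\ge rt_{b-1}+w(t_b-t_{b-1}).$$
With $\rho_b=nR'-rt_b$, this reads $\rho_b\ge(1-r/w)\rho_{b-1}$. Iterating gives $R'-r\ge(1-r/w)^kR'$. Letting $\epsilon\to0$ proves that the rate is at least (4). ∎

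### C. Achievability for Proposition 4

Take $m,\mu_1,\mu_2,L$ and $c$ from Lemma 5 with $G'=G_0$, and put $\theta=\mu_1/\mu_2<1$. Round $b$ covers a block of $N_b=\lfloor N(1-\theta)^{b-1}\rfloor$ segments.

*Encoding.* Write each block as a string of $\mu_2N_b$ bits: first the leading $\mu_1$ bits of $c$ for all its segments, then the remaining bits. Add this string modulo 2 to a register of $\mu_2N$ bits, initially zero, starting after position
$$o_b=\mu_1(N_1+\dots+N_{b-1}).$$
The string fits, because
$$o_b+\mu_2N_b\le\mu_2N\big(1-(1-\theta)^{b-1}\big)+\mu_2N(1-\theta)^{b-1}=\mu_2N.$$

Send the register. For each block, also send a hash of $\lceil N_b(1+\log L)\rceil$ bits. By Lemma 2, this hash can be chosen to take no value more than $K$ times on any product of $N_b$ subsets of $\mathcal X^m$ of size at most $L$, where $K$ does not depend on $N$.

*Actions.* Each segment is measured either entirely with action 0 or entirely with the revealing action. After round $b$, let $\mathcal H_b$ be the set of values of the first $b$ blocks that are compatible with the outputs, have the received hashes, and produce the first $o_{b+1}$ bits of the register. Later blocks do not affect those bits, so $\mathcal H_b$ contains the true value.

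Given the first $b-1$ blocks, the register determines the leading $\mu_1$ bits of $c$ for each segment of block $b$. Each segment then has at most $L$ possible values, and the hash leaves at most $K$ values of the block. Hence $|\mathcal H_b|\le K^b$.

Take two members of $\mathcal H_b$ that differ only in block $b$. They differ in a segment measured with action 0, so their values in that segment are adjacent in $G_0^m$. Their contributions to some register position therefore differ. Mark one such position for each such pair. In all later rounds, reveal every segment that contributes to a marked position, and use action 0 elsewhere. There are at most $kK^{2k}$ marks, and so at most $mk^2K^{2k}$ paid actions.

*Decoding.* Suppose that two members of $\mathcal H_k$ produce the whole register, and let $b$ be the first block in which they differ. Consider the position marked for their prefixes in $\mathcal H_b$. The earlier blocks contribute the same bits there. So do the later blocks, because their contributing segments were revealed. Block $b$ contributes different bits, which is a contradiction. The source is thus recovered without error.

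As $N\to\infty$, the rate tends to
$$\frac{\mu_1/m}{1-(1-\theta)^k}+\frac{1+\log L}{m}.$$
Other block lengths are handled by sending a bounded number of symbols uncoded. Letting $m\to\infty$ gives (4). ∎
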